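# Optimal Placement of Energy Storage in Radial and Meshed Networks with a Common Random Load Shape

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider how to divide a storage budget among the buses of a network so as to minimize expected energy loss. The loss model is quadratic with no line or voltage limits, the devices are ideal and operate cyclically, and all loads share one shape. The shape may be any square-integrable random process, control is causal, and the network may be meshed. For every budget below saturation we prove that the optimal placement is unique, that capacity per unit load is nondecreasing along a spanning tree rooted at the substation, and that no bus loses capacity when the budget grows. For any placement, the optimal control of $n$ devices is an explicit linear combination of $n$ single-device controls. On a main feeder we express the optimal placement explicitly through the single-device value function. A three-bus example shows that monotonicity in the budget can fail without a common shape.**

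## I. Introduction

The value of a storage device depends on where it is installed and on how it is operated together with the other devices in the grid. Theoretical work on networked storage falls broadly into two groups. The first concerns operation under uncertainty. For example, [6] designs controllers through a linear-quadratic surrogate, [7] treats stochastic control of general storage networks, and [8] analyzes resistive loss with one or two batteries. The second concerns the structure of good placements. Here [3] identifies generator buses that need no storage, [4] studies submodularity of the value of storage, and [5] characterizes the marginal value of a small device under random demand.

The work closest to ours is that of Tang and Low, who minimize loss when all loads have a common deterministic shape. In [1] the network is a line, and the shape is smooth with one peak and one valley. Their main theorem says that storage occupies a terminal segment of the line, that capacity per unit load increases along this segment, and that every capacity increases with the budget. Shapes with several peaks are examined there by simulation, and uncertainty is left open. The journal version [2] passes to continuous trees. It proves that storage lies near the leaves and that scaled capacity increases towards them. It also proves that the marginal value of storage is constant where storage is present and increases away from the substation elsewhere.

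This paper makes two contributions. First, we prove these structural properties on every finite connected network, for every square-integrable common shape, deterministic or random, under causal control (Theorem 1). For deterministic loads on a tree, parts 1 and 2 of that theorem are discrete counterparts of the results of [2]. To our knowledge, the statements for meshed networks and for random loads are new. So is monotonicity in the budget for general shapes, on trees and even on lines.

Second, we reduce the network problem exactly to a single-device problem. This gives the optimal control for any placement (Theorem 2). It also gives the optimal placement on the continuous feeder of [1] with no smoothness, single-peak or determinism assumption (Theorem 3).

The proofs build on two known ideas. For a deterministic load, the single-device problem is the taut string problem. Lemma 1 extends the semigroup property of that problem [9, Prop. 8] to causal control, and it is closely related to the nonlinear spectral decompositions of [10], [11]. On the network side we use Kron reduction [12], in the order given by parametric pivoting for linear complementarity problems [13]. All the facts we need about these are proved in the Appendix.

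## II. Problem Formulation

### A. Network Model

The network is a connected graph on buses $0,1,\dots,n$, where bus $0$ is the substation. Let $g_{ij}=1/r_{ij}$ if a line of resistance $r_{ij}>0$ joins $i$ and $j$, and $g_{ij}=0$ otherwise. For $h\in\mathbb R^n$ we put $h_0=0$ and

$$(Yh)_i=\sum_{j=0}^n g_{ij}(h_i-h_j),\qquad i=1,\dots,n .$$

The matrix $Y$ is positive definite, and we write $Z=Y^{-1}$.

Net injections $y\in\mathbb R^n$ cause the loss $y^{\top}Zy$. On a radial network this equals $\sum r_{ij}P_{ij}^2$, where $P_{ij}$ is the total injection beyond the line. This is the linearized DistFlow loss [14] used in [1], [2]. On a meshed network it is the least value of that sum over all flows carrying $y$. The DC power flow attains this value when all lines have the same ratio of resistance to reactance.

### B. Load and Storage Model

Fix a probability space with a complete filtration $(\mathcal F_t)_{0\le t\le T}$, which describes the operator's information. Let $\mathcal H$ be the Hilbert space of square-integrable progressively measurable processes, with

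$$\langle u,w\rangle=\mathbb E\int_0^T u(t)w(t)\,dt .$$

Deterministic loads and perfect foresight are special cases.

The net injection at bus $i$ is $\alpha_ip(t)+\beta_i-u_i(t)$. Here $p$ is the load shape, $\alpha_i$ and $\beta_i$ are constants, and $u_i\in\mathcal H$ is the charging rate. As in [1], a device is lossless, has no power limit, and returns to its initial state of charge (SoC). Let $\mathcal U$ be the set of $u\in\mathcal H$ for which there is an $\mathcal F_0$-measurable $b(0)$ such that, almost surely,

$$b(t):=b(0)+\int_0^t u\in[0,1]\ \text{ for all }t,\qquad b(T)=b(0).$$

A device of capacity $s\ge 0$ can follow exactly the schedules in $s\,\mathcal U$.

The set $\mathcal U$ is convex and contains $0$, so $s\,\mathcal U+s'\mathcal U=(s+s')\mathcal U$. It is also closed. Indeed, given a convergent sequence in $\mathcal U$, pass to a subsequence that converges in $L^1[0,T]$ almost surely, and take the upper limit of the initial states.

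### C. Optimal Placement and Sizing

Every schedule integrates to zero, so the offsets $\beta_i$ only add a constant to the expected loss. Dropping this constant and halving the loss, we obtain

$$\begin{aligned}\min_{B,\,u}\quad&\frac12\sum_{i,j=1}^n Z_{ij}\langle\alpha_ip-u_i,\ \alpha_jp-u_j\rangle\\ \text{s.t.}\quad&u_i\in B_i\,\mathcal U,\quad B_i\ge0,\quad \sum_{i=1}^n B_i=B_{\rm tot}.\end{aligned}\tag{1}$$

For any $B\ge0$, let $F(B)$ be the minimum of the objective over $u_i\in B_i\,\mathcal U$. The *marginal value* $\lambda_i(B)$ is minus the right derivative of $F$ with respect to $B_i$.

## III. Optimal Solution

### A. Structural Properties of Optimal Solution

Consider first one device of capacity $s$ facing the load $p$ alone. We call it the *reference device*. Its optimal schedule and cost are

$$x_s=\arg\min_{u\in s\mathcal U}\|p-u\|,\qquad f(s)=\tfrac12\|p-x_s\|^2 .$$

Let $f_\infty=\inf f$ and $\bar s=\inf\{s\ge 0:f(s)=f_\infty\}\in[0,\infty]$. We use two assumptions.

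- A1: $p\in\mathcal H$, and $\alpha_i>0$ for all $i\geq1$.
- A2: $0<B_{\rm tot}<B_m:=\bar s\sum_i\alpha_i$.

Assumption A2 excludes only trivial cases, since Theorem 2 shows that the placement $\bar s\alpha$ attains the least possible loss when $\bar s<\infty$. For the shapes of [1], $\bar s=\frac12\int|p|$ and $B_m$ is the bound used there.

**Theorem 1 (Structural properties).** *Under A1 and A2, problem (1) has a unique solution $(B^*,u^*)$. Put $c_i=B_i^*/\alpha_i$, $\lambda_i=\lambda_i(B^*)$ and $c_0=\lambda_0=0$. There are a number $\mu>0$ and a spanning tree of the network, rooted at the substation, such that the following hold for each bus $i\ge1$ and its parent $j$.*

1. *$c_j\le c_i$. In particular, the buses without storage form a subtree containing the substation.*
2. *If $B_i^*>0$ then $\lambda_i=\mu$. If $B_i^*=0$ then $\lambda_j<\lambda_i\le\mu$.*
3. *If both buses have storage, the device at $j$ is full whenever the device at $i$ is full, and empty whenever it is empty. This holds for one choice of optimal SoC trajectories, common to all buses.*

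*Moreover, on any connected network:*

4. *Each $B_i^*$ is a continuous nondecreasing function of $B_{\rm tot}$, and it tends to $\alpha_i\bar s$ as $B_{\rm tot}\to B_m$.*

On a radial network the spanning tree is the network itself. On a meshed network it may depend on the budget.

The optimal schedule can be written down for any placement $B\geq 0$. Start from $\tilde\alpha=\alpha$, $\tilde B=B$ and $\tilde Y=Y$, and repeat the following steps until only the substation is left.

- Choose a remaining bus $k\geq1$ with the least ratio $\tilde B_k/\tilde\alpha_k$. Call this ratio $\theta_k$, and put $d_k=\tilde Y_{kk}$.
- For each other remaining bus $i\ge 1$, put $\pi_{ik}=-\tilde Y_{ik}/d_k$. Add $\pi_{ik}\tilde\alpha_k$ to $\tilde\alpha_i$ and $\pi_{ik}\tilde B_k$ to $\tilde B_i$.
- For all such buses $i,l$, subtract $\pi_{ik}\pi_{lk}d_k$ from $\tilde Y_{il}$. Then remove $k$.

Number the buses in order of removal, and let $\tilde\alpha_k,\tilde B_k$ denote the values at removal.

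**Theorem 2 (Optimal schedule).** *Assume A1 and let $B\ge0$. Then $\pi_{ik}\ge0$ and $\theta_1\le\dots\le\theta_n$. The unique optimal schedule for the placement $B$ is*

$$u_i=\alpha_ix_{\theta_i}+\sum_{k<i}\pi_{ik}\tilde\alpha_k\,(x_{\theta_i}-x_{\theta_k}),\tag{2}$$

*and*

$$F(B)=\sum_{k=1}^n\frac{\tilde\alpha_k^2}{d_k}\,f(\theta_k).\tag{3}$$

### B. Optimal Storage Placement and Capacity

Theorem 1(4) says that staged deployment costs nothing in this model. A planner who installs the optimal placement for today's budget can reach the optimal placement for any larger budget without moving a device.

The actual capacities depend on the load shape through one measure. Define

$$J(w)=\sup_{u\in\mathcal U}\langle w,u\rangle,\qquad m(s)=J(p-x_s)\quad(s>0).$$

**Lemma 1 (Reference device).** *Let $p\in\mathcal H$.*

1. *If $0\le s\le s'$, then $x_{s'}-x_s\in(s'-s)\,\mathcal U$.*
2. *There is a nonnegative measure $\nu$ on $(0,\infty)$ such that*
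$$m(s)=\int(\sigma-s)_+\,d\nu(\sigma),\qquad f(s)=f_\infty+\frac12\int(\sigma-s)_+^2\,d\nu(\sigma).\tag{4}$$
*Both formulas hold for all $s\ge0$ if we set $m(0)=m(0+)\in[0,\infty]$. Also $J(p)\le m(0)$.*

Thus $m=-f'$ is the marginal value of the reference device. It is convex, and it is positive exactly on $[0,\bar s)$. For $0<s<\bar s$ put

$$e(s)=s+\frac{m(s)}{\nu(s,\infty)},\qquad e(0)=0 .$$

For $s>0$ this is the mean of $\nu$ restricted to $(s,\infty)$. Hence $e$ is nondecreasing and $s<e(s)\le\bar s$. It is strictly increasing if $\nu$ charges every open subinterval of $(0,\bar s)$.

Now consider the continuous feeder $[0,L]$ of [1], with the substation at $0$. The resistance density $r$ and the load density $\alpha$ are continuous and positive. The problem is to minimize

$$\frac12\int_0^Lr(\xi)\Big\|\int_\xi^L\big(\alpha(\eta)p-u(\eta)\big)d\eta\Big\|^2d\xi\tag{5}$$

over $B\ge0$ with $\int_0^L B=B_{\rm tot}$ and $u\in L^2([0,L];\mathcal H)$ with $u(\xi)\in B(\xi)\,\mathcal U$ almost everywhere. Put

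$$R(\xi)=\int_0^\xi r,\qquad M(\xi)=\int_0^\xi\alpha R .$$

For $\mu>0$ and $\xi>0$ define

$$\theta(\xi)=\min\{s\ge0:\ m(s)\le\mu/M(\xi)\}.$$

**Theorem 3 (Continuous feeder).** *Let $p\in\mathcal H$ and $0<B_{\rm tot}<B_m:=\bar s\int_0^L\alpha$. Problem (5) has a solution, unique up to null sets, given by*

$$B^*(\xi)=\alpha(\xi)\,e(\theta(\xi)),\qquad u^*(\xi)=\frac1{R(\xi)}\frac{d}{d\xi}\big[M(\xi)\,x_{\theta(\xi)}\big],\tag{6}$$

*where $\mu$ is the unique value for which $\int B^*=B_{\rm tot}$. Define $\xi^*$ by $M(\xi^*)=\mu/m(0)$. Then:*

1. *$B^*=0$ before $\xi^*$ and $B^*>0$ after it.*
2. *$B^*(\xi)/\alpha(\xi)$ is nondecreasing in $\xi$ and in $B_{\rm tot}$. Both increases are strict for $\xi>\xi^*$ if $\nu$ charges every open subinterval of $(0,\bar s)$.*
3. *If $m(0)<\infty$, the map $B_{\rm tot}\mapsto\xi^*$ is a continuous decreasing bijection from $(0,B_m)$ onto $(0,L)$. If $m(0)=\infty$, then $\xi^*=0$ for every budget.*

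### C. Optimal Schedule

Nothing in the elimination procedure depends on $p$. The shape, its law and the information pattern enter (2) only through the schedules $x_{\theta_1},\dots,x_{\theta_n}$. A stochastic control problem with $n$ coupled states of charge therefore splits into $n$ problems with one state of charge each.

Formula (2) also has a direct meaning. Bus $i$ runs a scaled copy of the reference device of size $\theta_i$. In addition, it supplies the layer $x_{\theta_i}-x_{\theta_k}$ that an earlier bus $k$ lacks. By Lemma 1(1), this layer needs only the capacity $\theta_i-\theta_k$ per unit of load.

## IV. Examples and Discussion

### A. One Peak and One Valley

Let $p$ be deterministic with zero mean and satisfy the shape conditions of [1]. For $0<s<\bar s$, choose levels $\phi_-<\phi_+$ with

$$\int(p-\phi_+)_+=\int(\phi_--p)_+=s .$$

Then $x_s=(p-\phi_+)_+-(\phi_--p)_+$. Let $\tau_+$ and $\tau_-$ be the lengths of $\{p>\phi_+\}$ and $\{p<\phi_-\}$. We find

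$$m(s)=\phi_+-\phi_-,\qquad \nu(s,\infty)=\frac1{\tau_+}+\frac1{\tau_-},\qquad e(s)=s+\frac{\tau_+\tau_-}{\tau_++\tau_-}(\phi_+-\phi_-).$$

The last expression equals $\int_{\{p>\phi_+\}}(p-\delta)$, where $\delta$ is the mean of $p$ over the union of the two sets. Thus (6) recovers the capacity in [1, Theorem 2], and the thresholds satisfy $\phi_+(\xi)-\phi_-(\xi)=\mu/M(\xi)$ beyond $\xi^*$. Since $\nu(s,\infty)$ is strictly decreasing, the strict form of Theorem 3(2) applies.

### B. Loads with Different Shapes

Theorem 1(4) fails for general loads, even on a tree. Join bus 1 to the substation by resistance 2, and join buses 2 and 3 to bus 1 by resistance 1. Take deterministic injections that are constant on four unit periods:

$$p_1=3(1,-1,1,-1),\qquad p_2=-p_3=4(1,-1,-1,1).$$

For a feasible pair $(B,u)$, let $w_i=\sum_jZ_{ij}(p_j-u_j)$. Suppose that $J(w_i)\le\mu$ and $\langle w_i,u_i\rangle=\mu B_i$ for all $i$. By convexity, any other feasible pair $(B',u')$ increases the objective by at least

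$$\sum_i\langle w_i,u_i-u_i'\rangle\ge\mu\sum_i(B_i-B_i')=0,$$

and by strictly more if $u'\ne u$. Summation by parts bounds $J(w_i)$ by half the cyclic total variation of $w_i$. The following data satisfy both conditions.

| | $B_{\rm tot}=1,\ \mu=16$ | $B_{\rm tot}=4,\ \mu=8$ |
|---|---|---|
| $B$ | $(1,0,0)$ | $(0,2,2)$ |
| nonzero $u_i$ | $u_1=(1,-1,1,-1)$ | $u_2=(2,-2,0,0)$, $u_3=(0,0,2,-2)$ |
| $w_1$ | $(4,-4,4,-4)$ | $(2,-2,2,-2)$ |
| $w_2$ | $(8,-8,0,0)$ | $(4,-4,-2,2)$ |
| $w_3$ | $(0,0,8,-8)$ | $(-2,2,4,-4)$ |

Each schedule uses its whole capacity, so both placements are uniquely optimal. Bus 1 receives all of the smaller budget and none of the larger one.

## V. Conclusion

With a common load shape, quadratic loss and ideal cyclic devices, the monotone structure found in [1], [2] does not depend on the number of peaks, on the absence of uncertainty, or on radial topology. The reason is that the network problem reduces exactly to a single reference device.

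Several questions remain. We have treated finite networks and the continuous line, but not the continuous trees of [2]. Power limits, conversion losses, line limits and nonlinear power flow also lie outside our results. Finally, it would be useful to identify classes of heterogeneous loads for which Theorem 1(4) survives.

## Appendix

### A. Proof of Lemma 1

Write $p_s=p-x_s$. Since $x_s$ is a projection onto a closed convex set,

$$\langle p_s,u-x_s\rangle\le0\qquad\text{for all }u\in s\,\mathcal U.\tag{7}$$

*Part 1.* Let $b\in[0,s]$ and $b'\in[0,s']$ be SoC trajectories of $x_s$ and $x_{s'}$. Put

$$h=s'-s,\qquad \Delta=b'-b,\qquad \hat\Delta=\min\{\max\{\Delta,0\},h\},\qquad \zeta=\Delta-\hat\Delta .$$

These processes are adapted, cyclic and absolutely continuous, and $\dot\zeta=\dot\Delta\,\mathbf 1\{\Delta\notin[0,h]\}$ almost everywhere.

Where $\Delta>h$ we have $b+\zeta=b'-h\in[b,s]$. Where $\Delta<0$ we have $b+\zeta=b'\in[0,b]$. Elsewhere $\zeta=0$. So $b+\zeta\in[0,s]$ at all times. Also $b'-\zeta=b+\hat\Delta\in[0,s']$.

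It follows that $x_s+\dot\zeta\in s\,\mathcal U$ and $x_{s'}-\dot\zeta\in s'\mathcal U$. By (7), $\langle p_s,\dot\zeta\rangle\le0\le\langle p_{s'},\dot\zeta\rangle$. Hence

$$\|\dot\zeta\|^2=\langle\dot\Delta,\dot\zeta\rangle=\langle p_s-p_{s'},\dot\zeta\rangle\le0 .$$

So $x_{s'}-x_s$ is the derivative of $\hat\Delta$, which takes values in $[0,h]$.

*Part 2.* For $s>0$, (7) gives $\langle p_s,x_s\rangle=s\,m(s)$, so $m(s)$ is finite. For $0<a\le s$, part 1 gives $\langle p_s,x_a\rangle\le a\,m(s)$ and $\langle p_s,x_s-x_a\rangle\le(s-a)m(s)$. The sum of these inequalities is an equality, so

$$\langle p_s,x_a\rangle=a\,m(s),\qquad 0<a\le s.\tag{8}$$

Take $0<a<s<s'$ and put

$$q=\frac{x_s-x_a}{s-a},\quad q'=\frac{x_{s'}-x_s}{s'-s},\quad \kappa=\frac{m(a)-m(s)}{s-a},\quad \kappa'=\frac{m(s)-m(s')}{s'-s}.$$

Both $q$ and $q'$ lie in $\mathcal U$. By (8), $\langle p_s,q\rangle=m(s)$ and $\langle p_{s'},q\rangle=\langle p_{s'},q'\rangle=m(s')$. Since $m(a)\ge\langle p_a,q\rangle$ and $m(s)\ge\langle p_s,q'\rangle$, we obtain

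$$\kappa\ge\|q\|^2,\qquad\kappa'\ge\|q'\|^2,\qquad\kappa'=\langle q',q\rangle\le\sqrt{\kappa\kappa'} .$$

Thus $0\le\kappa'\le\kappa$, so $m$ is nonincreasing and convex on $(0,\infty)$.

For all $s,s'>0$,

$$f(s')-f(s)\ge\langle p_s,x_s-x_{s'}\rangle\ge(s-s')m(s).$$

As $m$ is continuous, this gives $f'=-m$. Since $f\ge0$ and $m\geq 0$, we have $m(s)\to0$ as $s\to\infty$. Taking $\nu=m''$ proves (4) for $s>0$.

Finally, $\|x_s\|\le\|p\|$ and $|\int_0^tx_s|\le s$, so $x_s\to0$ weakly as $s\to0$. By (7) with $u=0$, $\|x_s\|^2\le\langle p,x_s\rangle\to0$. Hence $f$ is continuous at $0$, and (4) extends to $s=0$ by monotone convergence. Lower semicontinuity of $J$ gives $J(p)\le m(0)$. ∎

### B. Proof of Theorem 2

Each elimination step takes a Schur complement. This preserves positive definiteness and nonpositive off-diagonal entries, so $d_k>0$ and $\pi_{ik}\ge0$. When $k$ is removed, each updated ratio lies between $\theta_k$ and its old value. Hence $\theta_1\le\dots\le\theta_n$.

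Let $\Pi$ be the strictly lower triangular matrix with entries $\pi_{ik}$, and let $D=\operatorname{diag}(d_k)$. The procedure is Gaussian elimination, so

$$Y=(I-\Pi)D(I-\Pi)^{\top},\qquad\alpha=(I-\Pi)\tilde\alpha,\qquad B=(I-\Pi)\tilde B.\tag{9}$$

The matrix $N=(I-\Pi)^{-1}=I+\Pi+\Pi^2+\cdots$ is nonnegative, and $Z=N^\top D^{-1}N$. With $\tilde u=Nu$, the objective of (1) becomes

$$\sum_k\frac{\|\tilde\alpha_kp-\tilde u_k\|^2}{2d_k}.$$

If $u$ is feasible, then $N\ge0$ gives $\tilde u_k\in\tilde B_k\,\mathcal U=\tilde\alpha_k\theta_k\,\mathcal U$. So the objective is at least the right side of (3), with equality exactly when $\tilde u_k=\tilde\alpha_kx_{\theta_k}$ for every $k$.

By (9), these equalities are equivalent to (2). Also by (9),

$$B_i=\alpha_i\theta_i+\sum_{k<i}\pi_{ik}\tilde\alpha_k(\theta_i-\theta_k).\tag{10}$$

Comparing (2) with (10) and applying Lemma 1(1), we get $u_i\in B_i\,\mathcal U$. The lower bound is therefore attained. ∎

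### C. Proof of Theorem 1

We use the following maximum principle.

**(MP)** *If $\kappa\ge0$ and $(Yh)_i\le0$ whenever $h_i>\kappa$, then $h_i\le\kappa$ for all $i$.*

Indeed, $w=(h-\kappa)_+$ satisfies $w^\top Yw\le w^\top Yh\le0$, where the first inequality holds line by line. So $w=0$.

**Step 1: A family of scalar problems.** For $B\ge0$ and $\sigma\ge0$ define

$$v(\sigma,B)=N^\top D^{-1}\big(\tilde\alpha_k(\sigma-\theta_k)_+\big)_{k=1}^n .$$

We claim that

$$v_i\ge0,\quad\text{with } v_i>0\iff\sigma>\theta_i,\tag{11}$$

$$(Yv)_i\ge\sigma\alpha_i-B_i,\quad\text{with equality if }\sigma\ge\theta_i.\tag{12}$$

Statement (11) holds because $N^\top$ is nonnegative and upper triangular with unit diagonal, and the $\theta_k$ are sorted. For (12), use (9) and $(\sigma-\theta)_+=\sigma-\theta+(\theta-\sigma)_+$ to obtain

$$(Yv)_i-(\sigma\alpha_i-B_i)=\alpha_i(\theta_i-\sigma)_++\sum_{k<i}\pi_{ik}\tilde\alpha_k\big[(\theta_i-\sigma)_+-(\theta_k-\sigma)_+\big].$$

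Every term on the right is nonnegative and vanishes for $\sigma\ge\theta_i$.

By (11) and (12), $v$ is the unique maximizer in

$$\Phi(\sigma,B)=\max_{w\ge0}\Big\{w^\top(\sigma\alpha-B)-\tfrac12w^\top Yw\Big\}.$$

Hence $\Phi$ is convex and differentiable in $B$, with gradient $-v$. Its value is

$$\Phi(\sigma,B)=\tfrac12v^\top Yv=\frac12\sum_k\frac{\tilde\alpha_k^2}{d_k}(\sigma-\theta_k)_+^2 .$$

Since $\sum_k\tilde\alpha_k^2/d_k=\alpha^\top Z\alpha$, equations (3) and (4) give

$$F(B)=f_\infty\,\alpha^\top Z\alpha+\int\Phi(\sigma,B)\,d\nu(\sigma).$$

The integrand lies between $0$ and the integrable function $\frac12\sigma^2\alpha^\top Z\alpha$. So $F$ is convex and continuous on $B\geq0$. Monotone convergence of difference quotients gives

$$\lambda_i(B)=\int v_i(\sigma,B)\,d\nu(\sigma)\in[0,\infty].\tag{13}$$

If $B_i>0$, dominated convergence shows that the left derivative in $B_i$ also equals $-\lambda_i(B)$. If $\lambda(B)$ is finite, integrating the gradient inequality for $\Phi$ gives $F(B')\ge F(B)-\lambda(B)^\top(B'-B)$ for all $B'\geq0$.

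**Step 2: Pricing the budget.** Fix $\mu>0$ and $B^0\ge0$. The function $F(B)+\mu\sum_iB_i$ attains its minimum over $B\ge B^0$. By Step 1, a point $B\ge B^0$ is a minimizer if and only if

$$\lambda_i(B)\le\mu\ \text{ for all }i,\quad\text{with equality if }B_i>B_i^0.\tag{14}$$

For $B^0=0$ the minimizer is unique. To see this, note that the objective is strictly convex in $u$ and the constraints are jointly convex in $(B,u)$. Two minimizers $B,B'$ therefore have the same schedule. That schedule is feasible for the componentwise minimum of $B$ and $B'$, which forces $B=B'$.

Call this minimizer $B(\mu)$. It satisfies $\mu\sum_iB_i(\mu)\le F(0)$. Together with uniqueness, this bound shows that $B(\mu)$ is continuous in $\mu$ and tends to $0$ as $\mu\to\infty$.

**Step 3: The spanning tree.** Let $B=B(\mu)$, $c_i=B_i/\alpha_i$ and $S=\{i\geq1:B_i>0\}$. By (14) all $\lambda_i$ are finite, so

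$$(Y\lambda)_i=\int(Yv)_i\,d\nu .$$

If $i\ge1$ lies outside $S$, then $\theta_i=0$ by (10). If $i\in S$, then $\theta_i>0$ because $\tilde B_i\ge B_i$. In that case also $\theta_i<\bar s$, by (11), (13) and $\lambda_i=\mu>0$.

We first show that

$$c_i\le e(\theta_i)\qquad(i\in S).\tag{15}$$

Since $\lambda_i=\mu$ is the largest value of $\lambda$, we have $(Y\lambda)_i\ge0$. For $\sigma\le\theta_i$ we have $v_i=0$, and so $(Yv)_i\le0$. By (12),

$$0\le\int_{\sigma>\theta_i}(\sigma\alpha_i-B_i)\,d\nu ,$$

which is (15).

We now assign a parent $j$ to each bus $i\ge1$.

*(a) Suppose $i\notin S$.* By (12), $(Y\lambda)_i=\alpha_i\int\sigma\,d\nu$, which is positive because $\bar s>0$. So some neighbor $j$ has $\lambda_j<\lambda_i\le\mu$. By (14), $j\notin S$. Choose this $j$.

*(b) Suppose $i\in S$ has a neighbor outside $S$,* possibly the substation. Choose such a neighbor as $j$. Then $c_j=0<c_i$.

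*(c) Suppose $i$ and all its neighbors lie in $S$.* Choose a neighbor $j$ with the least $\theta_j$, and let $\vartheta=\min\{\theta_i,\theta_j\}$. For $\sigma\le\vartheta$, $v$ vanishes at $i$ and at all its neighbors, so $(Yv)_i=0$. Also $(Y\lambda)_i=0$, since $\lambda=\mu$ at all these buses. By (12),

$$0=\int_{\sigma>\vartheta}(Yv)_i\,d\nu\ge\int_{\sigma>\vartheta}(\sigma\alpha_i-B_i)\,d\nu ,$$

so $c_i\ge e(\vartheta)$.

If $\vartheta=\theta_i$, then (12) at $\sigma=\theta_i$ gives $c_i=\theta_i<e(\theta_i)$, a contradiction. Hence $\vartheta=\theta_j<\theta_i$. Applying (15) at $j$ gives

$$c_j\le e(\theta_j)\le c_i .$$

Along a chain of parents, $\theta$ strictly decreases while the chain stays in $S$. Once the chain leaves $S$ it never returns, and $\lambda$ strictly decreases. So there is no cycle, and every chain ends at bus $0$. The parent edges form a spanning tree, and parts 1 and 2 hold for $B(\mu)$.

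**Step 4: States of charge.** By Lemma 1(1) we can recursively choose SoC trajectories $\chi_k\in[0,\theta_k]$ for $x_{\theta_k}$ with $0\le\chi_k-\chi_{k-1}\le\theta_k-\theta_{k-1}$. By (2) and (10),

$$b_i=\alpha_i\chi_i+\sum_{k<i}\pi_{ik}\tilde\alpha_k(\chi_i-\chi_k)$$

is an optimal SoC trajectory with values in $[0,B_i]$.

If $\chi_i(t)=\theta_i$, then $\chi_k(t)=\theta_k$ for every $k<i$. Since $\alpha_i>0$, it follows that $b_i(t)=B_i$ exactly when $\chi_i(t)=\theta_i$. In that case every earlier device is full. In the same way, if $b_i(t)=0$ then every earlier device is empty. When $i$ and its parent $j$ both lie in $S$, we are in case (c), so $\theta_j<\theta_i$ and $j$ is earlier than $i$. This proves part 3 for $B(\mu)$.

**Step 5: Monotonicity in the price.** First let $B\le B'$ be any two placements. Fix $\sigma$, and write $v=v(\sigma,B)$ and $v'=v(\sigma,B')$.

Wherever $v'_i>v_i$ we have $v_i'>0$, so (11) and (12) give

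$$(Yv')_i=\sigma\alpha_i-B_i'\le(Yv)_i .$$

By (MP), $v'\le v$. Furthermore,

$$\big(Y(v-v')\big)_i\le0\qquad\text{whenever }B_i=B_i'.\tag{16}$$

If $v_i>0$, this follows from $(Yv)_i=\sigma\alpha_i-B_i\le(Yv')_i$. If $v_i=0$, it follows because the nonnegative vector $v-v'$ vanishes at $i$.

Now let $0<\mu'<\mu$ and $B=B(\mu)$. Let $B'$ minimize $F(\cdot)+\mu'\sum_i(\cdot)_i$ subject to $B'\ge B$, and put $h=\lambda(B)-\lambda(B')$.

Where $B'_i>B_i$, (14) gives $h_i\le\mu-\mu'$. At every other bus, integrating (16) gives $(Yh)_i\le0$. By (MP), $h_i\le\mu-\mu'$ for all $i$.

Suppose $B'_i>0$. If $B'_i>B_i$, then $\lambda_i(B')=\mu'$ by (14). Otherwise $B_i>0$, and

$$\mu'\ge\lambda_i(B')=\mu-h_i\ge\mu' .$$

So $B'$ satisfies (14) with price $\mu'$ and $B^0=0$. Therefore $B(\mu')=B'\ge B(\mu)$.

**Step 6: Return to the budget.** By (11) and (12), $Y_{ii}v_i\ge\alpha_i(\sigma-c_i)_+$. Integrating at $B=B(\mu)$ gives

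$$m(c_i)\le\mu Y_{ii}/\alpha_i .$$

Since $m$ is positive on $[0,\bar s)$ and $c_i\le\bar s$ by (15), we conclude that $c_i\to\bar s$ as $\mu\to0$. With Step 2, this shows that $\sum_iB_i(\mu)$ takes every value in $(0,B_m)$.

Choose $\mu$ with $\sum_iB_i(\mu)=B_{\rm tot}$. Then $B(\mu)$, with the schedule (2), is the unique solution of (1). Parts 1–3 follow from Steps 3 and 4.

By Step 5, a larger budget corresponds to a smaller $\mu$ and a componentwise larger placement. The increments of the $B_i^*$ are nonnegative and add up to the increment of $B_{\rm tot}$, which gives continuity. The limit of $c_i$ found above completes part 4. ∎

### D. Proof of Theorem 3

*Lower bound.* Let $\rho$ be the measure on $(0,L]$ with density $r/R^2$ and an additional atom $1/R(L)$ at $L$. Then $\rho([\xi,L])=1/R(\xi)$, so

$$\min\{R(\eta),R(\eta')\}=R(\eta)R(\eta')\,\rho\big([\max\{\eta,\eta'\},L]\big).$$

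Fubini's theorem gives, for $y\in L^2([0,L];\mathcal H)$ and integrable $B\geq0$,

$$\int_0^Lr\Big\|\int_\xi^Ly\Big\|^2d\xi=\int\Big\|\int_0^\xi Ry\Big\|^2d\rho,\qquad\int_0^LB=\int\Big(\int_0^\xi RB\Big)d\rho.\tag{17}$$

Fix $\mu>0$ and take any pair $(B,u)$ with $u(\xi)\in B(\xi)\,\mathcal U$. Define $s(\xi)$ by $M(\xi)s(\xi)=\int_0^\xi RB$. Since $\mathcal U$ is closed and convex, $\int_0^\xi Ru\in M(\xi)s(\xi)\,\mathcal U$. By (17), the objective (5) plus $\mu\int B$ is at least

$$\int M\,[Mf(s)+\mu s]\,d\rho\ \ge\ \int M\,[Mf(\theta)+\mu\theta]\,d\rho .$$

Here we used that $f'=-m$ and that $m$ is strictly decreasing on $(0,\bar s)$, so $\theta(\xi)$ is the unique minimizer of the bracket. Equality holds throughout exactly when

$$\int_0^\xi RB=M(\xi)\theta(\xi),\qquad\int_0^\xi Ru=M(\xi)x_{\theta(\xi)}\tag{18}$$

for $\rho$-almost every $\xi$. These equations determine $B$ and $u$ up to null sets.

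*Attainment.* For $z>0$ put

$$\Theta(z)=\min\{s\geq0:m(s)\le\mu/z\},\qquad\Psi(z)=z\Theta(z),\qquad X(z)=zx_{\Theta(z)},$$

and set $\Psi(0)=0$ and $X(0)=0$. The function $\Theta$ is nondecreasing.

The inverse of $m$, extended by zero, is convex, and $\Psi$ is its perspective. So $\Psi$ is convex and nonnegative, with $\Psi(0+)=0$. In particular it is Lipschitz on bounded intervals. Where $\Theta>0$, differentiating $m(\Theta(z))=\mu/z$ gives

$$\Psi'=\Theta+\frac{m(\Theta)}{\nu(\Theta,\infty)}=e(\Theta)$$

almost everywhere. Where $z<\mu/m(0)$, both $\Psi$ and $X$ vanish.

Next, $zp-X(z)$ is the projection of $zp$ onto the closed convex set $K=\{w:J(w)\le\mu\}$. It lies in $K$ because $J(zp_\Theta)\le z\,m(\Theta)\le\mu$. The projection inequality holds because, for $w\in K$,

$$\langle x_\Theta,w\rangle\le\Theta\mu=\langle x_\Theta,zp_\Theta\rangle .$$

So $X$ is Lipschitz. Being Hilbert space valued, it is differentiable almost everywhere and is the integral of its derivative.

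For $0<z<z'$, Lemma 1(1) gives

$$X(z')-X(z)=(z'-z)x_{\Theta(z')}+z\big(x_{\Theta(z')}-x_{\Theta(z)}\big)\in\big(\Psi(z')-\Psi(z)\big)\,\mathcal U .$$

Since $\mathcal U$ is closed, $X'\in\Psi'\,\mathcal U$ almost everywhere. As $M'=\alpha R>0$ on $(0,L]$, the pair

$$B^*=\alpha\,\Psi'(M),\qquad u^*=\alpha\,X'(M)$$

is admissible and satisfies (18). This pair is (6). It is therefore the unique solution of (5) for the budget $\int B^*$.

*Dependence on the budget.* By (17), $\int B^*=\int M\theta\,d\rho$ and $\int M\,d\rho=\int\alpha<\infty$. For each $\xi>0$, the value $\theta(\xi)$ is at most $\theta(L)$, is continuous in $\mu$, and is strictly decreasing in $\mu$ while it is positive. It tends to $\bar s$ as $\mu\to0$, and to $0$ as $\mu\to m(0)M(L)$.

Hence $\mu\mapsto\int B^*$ is a continuous decreasing bijection from $(0,m(0)M(L))$ onto $(0,B_m)$. Finally, $\theta(\xi)>0$ exactly when $M(\xi)>\mu/m(0)$, and there $\theta$ is strictly increasing in $\xi$. Parts 1–3 now follow from (6) and the monotonicity of $e$. ∎
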